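# Full rationality in two-settlement power markets with noisy costs: an existence threshold, uniqueness and a scalable algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully rational generator chooses its forward sales knowing how they will move the spot equilibrium. Capacity and transmission limits make this choice nonconcave, and pure equilibria can fail to exist. We show that enough plant-level cost uncertainty removes the difficulty, and that the amount needed depends neither on the network nor on the number of firms. The setting is nodal Cournot competition with affine demand, no sign constraint on consumption, convex costs, network constraints and risk charges, and independent shocks to marginal costs.

Suppose that forward prices are arbitrage-free and that each firm owns one plant, with capacity $K$, demand slope at most $b$ and a shock whose log-density is $L$-Lipschitz. Then a pure subgame-perfect equilibrium exists whenever $LbK\le1$. This constant is sharp when minimum output levels and CVaR shortfall charges are allowed: for every $\Lambda>1$, deciding existence is NP-hard among markets with $LbK\le\Lambda$. Existence extends to multi-plant firms under a similar bound.

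With quadratic costs, a floor on expected availability and a stronger explicit noise condition, the forward game is strictly monotone and its equilibrium is unique. For Lipschitz charges, $O(\epsilon^{-4})$ sampled spot markets then give relative regret $\epsilon$, whatever the size of the market. For the affine forward price of Kannan, Shanbhag and Kim, their slope condition and a noise condition that admits Gaussian shocks give uniqueness for all convex costs.

**Keywords:** forward markets; subgame-perfect equilibrium; equilibrium problems with equilibrium constraints; monotone games; stochastic approximation

## 1. Introduction

Wholesale electricity is traded first in a forward market and then in a spot market. A firm that has sold forward produces more aggressively in the spot market, and its rivals react [1]. The natural solution concept is therefore subgame-perfect equilibrium. On a transmission network this leads to an equilibrium problem with equilibrium constraints [18].

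Kannan, Shanbhag and Kim [10] study such a market with uncertain generation, and propose charging each firm in advance for the shortfall risk of its forward position. They set aside the fully rational game because it had little existence theory and no convergent algorithm. In its place they analyse a game in which forward and spot decisions are made simultaneously. That game is monotone when the expected spot slope is at most four times the forward slope.

This paper returns to the game they set aside. Marginal costs are already random in their model, but only over finitely many scenarios. We show that when these costs have a sufficiently dispersed continuous component, the fully rational game is itself concave, and with more dispersion it is monotone.

### 1.1 A motivating example

Take two firms with zero costs and spot price $a-y_1-y_2$, and let firm 1 sell $x_1$ forward. While both outputs are interior, firm 1's marginal gain from forward sales is $(y_1-2x_1)/3$. If it lowers $x_1$ until firm 2 reaches capacity, the marginal gain becomes $-x_1/2$. When $x_1<2y_1$, the payoff has a convex kink at this point. Congested lines create similar kinks.

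Now add a random shock $e_1$ to firm 1's marginal cost. The spot outcome depends on $x_1$ only through $x_1-e_1$, so averaging smooths every kink. Smoothness is not enough, however. With arbitrage-free forward prices there is no fixed curvature to rely on, and noise flattens the concave parts of the payoff along with the convex ones. One has to show that the convex parts fade faster, uniformly over all networks and all sets of rivals.

### 1.2 Outline and contributions

We use the nodal Cournot model of [10], without its sign constraint on consumption and with independent continuous shocks to marginal costs. Forward positions lie between zero and nameplate capacity. Demand, wind and line outages may have any joint distribution, apart from integrability, bounded demand slopes and the availability condition stated below.

#### 1.2.1 A sharp threshold for existence

Under arbitrage-free pricing, single-plant firms have concave payoffs when $LbK\le1$. Here $1/L$ is the scale of the cost shock and $bK$ is the largest possible Cournot markup. A similar condition covers multi-plant firms (Theorem 3.4). Above the threshold $1$, equilibria can fail to exist and deciding existence is NP-hard, in markets with minimum output levels and the risk charge of [10] (Theorem 3.5).

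#### 1.2.2 Uniqueness on every network

The main estimate, Proposition 3.8, bounds the Jacobian of the forward game with constants independent of the market's size. It yields uniqueness in three settings (Theorem 3.9):

- arbitrage-free pricing with quadratic costs, a floor on expected availability and sufficiently dispersed log-Lipschitz shocks;
- arbitrage-free pricing with sufficiently convex risk charges;
- the forward price of [10], under its slope condition and sufficiently dispersed shocks.

The last two settings allow Gaussian shocks and arbitrary convex costs. We do not claim that the constants for uniqueness are sharp.

#### 1.2.3 A convergent scheme

In the first of these settings, with Lipschitz charges, a stochastic approximation scheme converges to the subgame-perfect equilibrium. Its sample complexity for relative regret does not depend on the number of nodes, firms or scenarios (Theorem 4.1).

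Section 2 reviews earlier work and states the model. Section 3 treats existence and uniqueness, and Section 4 treats computation. Section 5 interprets the results and Section 6 concludes.

## 2. A two-settlement electricity market model

The closest existence results concern a single market. Allaz and Vila [1] solve the symmetric case, Su [16] allows different linear costs, and Zhang, Xu and Wu [19] give sufficient conditions under random demand. DeMiguel and Xu [8] treat a related stochastic Stackelberg game. Capacity limits destroy concavity [13]. They can also destroy symmetric equilibria, as shown by Cai, Agarwal and Wierman [2], who leave uncertain demand open.

On networks, Yao, Adler and Oren [18] formulate the game and solve it numerically, while Shanbhag, Infanger and Glynn [15] analyse a conjectured variant. General methods for hierarchical games assume monotonicity or a potential [6, 12, 17]. Existence is $\Sigma_2^p$-hard to decide for general games among Stackelberg leaders [4]. We know of no earlier conditions on the data that give existence or uniqueness for the fully rational game on arbitrary congested networks.

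The idea that enough heterogeneity restores pure equilibria goes back at least to de Palma et al. [7], in spatial competition. The integration-by-parts identity (14) below is a form of the Skorokhod isometry [20, Section 1.3].

### 2.1 The spot market

Plant $k$ is located at node $i(k)$, is owned by firm $j(k)$ and has nameplate capacity $K_k$. As in [10], the plants $\mathcal K_j$ of firm $j$ lie at distinct nodes. For a nodal vector $p$ we write $p_{(k)}=p_{i(k)}$. For a plant vector $y$ we write $\bar y_i=\sum_{k:\,i(k)=i}y_k$. The Euclidean norm is $|\cdot|$.

A scenario $\omega$, drawn from an arbitrary probability space, specifies:

- demand intercepts $a_i^\omega$ and slopes $b_i^\omega\in(0,\bar b_i]$;
- a nonempty compact convex set $\mathcal Q^\omega$ of feasible nodal inflows, such as the DC power flow polytope;
- for each plant, an output range $[\mathrm{low}_k^\omega,\mathrm{cap}_k^\omega]\subseteq[0,K_k]$ and a continuous convex cost $\zeta_k^\omega$ on it.

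These data are measurable, and $a^\omega$, $\max_{r\in\mathcal Q^\omega}|r|$ and $\max|\zeta_k^\omega|$ are integrable. Plant $k$ also receives a shock $e_k$, so its cost is $\zeta_k^\omega(y_k)+e_ky_k$. Common factors such as fuel prices belong to $\omega$.

After the forward positions $x$ are fixed, everyone observes $(x,\omega,e)$. Given outputs $y$ and inflows $r$, spot prices are
$$p_i=a_i^\omega-b_i^\omega q_i,\qquad q_i=\bar y_i+r_i. \tag{1}$$
Firm $j$ chooses its outputs to maximize
$$\sum_{k\in\mathcal K_j}\big[p_{(k)}(y_k-x_k)-\zeta_k^\omega(y_k)-e_ky_k\big].$$
At the same time, the system operator chooses $r\in\mathcal Q^\omega$ to maximize $\sum_i(a_i^\omega q_i-b_i^\omega q_i^2/2)$. As in [5], and unlike [10], we do not impose $q_i\ge0$.

This game has an exact potential (compare [3, 5]):
$$\sum_i\Big(a_i^\omega q_i-\tfrac12b_i^\omega q_i^2\Big)-\sum_k\Big(\zeta_k^\omega(y_k)+e_ky_k+\tfrac12b_{(k)}^\omega(y_k-x_k)^2\Big). \tag{2}$$
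It is strictly concave in $(y,r)$, and its constraints and nonsmooth terms are separable across players. Its maximizer is therefore the unique spot equilibrium. From now on $y$ and $p$ denote equilibrium values.

### 2.2 Pricing, risk charges and the forward game

Firm $j$ chooses its positions $x^j$ from a nonempty compact convex set $X_j\subseteq\prod_{k\in\mathcal K_j}[0,K_k]$. Let $X=\prod_jX_j$. The firm pays a continuous convex charge $R_j(x^j)$, which may be zero. The charge proposed in [10] is
$$R_j(x^j)=\kappa_j\sum_{k\in\mathcal K_j}\mathrm{CVaR}_{\tau_j}\big((x_k-\mathrm{cap}_k^\omega)^+\big). \tag{3}$$
We consider two forward prices:

- **(NA)** the arbitrage-free price $p_i^0=\mathbb Ep_i$ of [1, 18];
- **(FC)** the forward clearing price $p_i^0=a_i^0-b_i^0\bar x_i$ of [10].

The expected profit of firm $j$ before charges is
$$\pi_j(x)=\sum_{k\in\mathcal K_j}\Big(p^0_{(k)}x_k+\mathbb E\big[p_{(k)}(y_k-x_k)-\zeta_k^\omega(y_k)-e_ky_k\big]\Big). \tag{4}$$

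**Definition 2.1.** An *equilibrium* is a point $x\in X$ at which each $x^j$ globally maximizes $\pi_j(\cdot,x^{-j})-R_j$ over $X_j$.

Since the spot equilibrium is unique, these points correspond exactly to the pure subgame-perfect equilibria. We write $F=(-\nabla_{x^j}\pi_j)_j$ and measure the size of firm $j$ by
$$D_j^2=\sum_{k\in\mathcal K_j}\bar b_{(k)}K_k^2.$$

## 3. Existence and uniqueness of equilibria

We use the standard fact that a game has a pure equilibrium if its strategy sets are nonempty, compact and convex and each payoff is continuous and concave in the player's own strategy [14].

**Assumption 3.1.**

**(A1)** The shocks are integrable and independent of each other and of $\omega$. Each $e_k$ has an absolutely continuous density $g_k$ whose score $\eta_k=g_k'(e_k)/g_k(e_k)$ satisfies $\sigma_k^{-2}:=\mathbb E\eta_k^2<\infty$.

**(A2)** Each $\log g_k$ is $L_k$-Lipschitz on $\mathbb R$, so that $|\eta_k|\le L_k$.

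Assumption (A1) is in force throughout. For a Gaussian shock, $\sigma_k$ is the standard deviation. Logistic and Laplace shocks of scale $1/L_k$ also satisfy (A2).

*Normalization.* In scenario $\omega$, multiply quantities at node $i$ by $\sqrt{b_i^\omega}$, and divide prices and shocks there by the same number. Profits are unchanged, $\mathcal Q^\omega$ stays convex, and every slope becomes $1$. Capacities, directions $v_k$, scores $\eta_k$ and constants $L_k$ are multiplied by $\sqrt{b^\omega_{(k)}}$. In particular $\sum_{k\in\mathcal K_j}K_k^2\le D_j^2$ afterwards.

Calculations within a scenario, including expressions under expectations, use these units unless stated otherwise. Hypotheses on the data are stated in the original units.

### 3.1 Sensitivity of the spot equilibrium

Fix $\omega$, and put $z=x-e$ and $w_k=p_{(k)}+z_k$. The spot equilibrium conditions are
$$y_k=s_k(w_k),\qquad p\cdot(r'-r)\le0\quad\text{for all } r'\in\mathcal Q^\omega. \tag{5}$$
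Here $s_k(w)$ maximizes $wy-\zeta_k(y)-y^2/2$ over the output range. It is nondecreasing and $1$-Lipschitz. Thus $(y,p)$ depends on $x$ and $e$ only through $z$.

**Lemma 3.2.** *The map $z\mapsto(y,p)$ is Lipschitz, and $y$ is the gradient of a convex function. For almost every $z$, the slopes $\theta_k=s_k'(w_k)\in[0,1]$ exist, and for every direction $v$ the derivatives $Y=\partial_vy$ and $P=\partial_vp$ satisfy*
$$Y_k=\theta_k(v_k+P_{(k)}),\qquad |P|^2\le-\sum_kP_{(k)}Y_k. \tag{6}$$
*With $A=\sum_k\theta_kv_k^2$ and $M=\sum_k\theta_kP_{(k)}^2$, the following hold.*

*(a) $M\le A$, $\;|P|^2\le A/4$ and $|P|^2+M/3\le3A/8$.*

*(b) $|Y|^2+2|P|^2+M\le A$.*

*(c) If $v$ is supported on $\mathcal K_j$ and $\Gamma=\sum_{k\in\mathcal K_j}\theta_kP_{(k)}^2$, then $\Gamma\le A/4$, $\;|Y|^2\le A-3\Gamma$ and $v\cdot Y\ge A/2$.*

*Proof.* Compare two values of $z$. By (5), $\Delta p\cdot\Delta r\ge0$. Since $\Delta r=-\Delta p-\Delta\bar y$,
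$$|\Delta p|^2\le-\sum_k\Delta p_{(k)}\Delta y_k. \tag{7}$$
Also $\Delta y_k\Delta w_k\ge(\Delta y_k)^2$. Summing over $k$ and using (7) gives
$$\Delta z\cdot\Delta y\ge|\Delta y|^2+|\Delta p|^2,$$
so the map is Lipschitz. Up to a term independent of $(y,r)$, the potential (2) is $z\cdot y$ plus a function of $(y,r)$. The maximum of this sum is convex in $z$, with gradient $y$.

Suppose only $z_k$ increases. The last inequality shows that $\Delta y_k\ge0$, and that nothing changes if $\Delta y_k=0$. For $l\ne k$ we have $\Delta p_{(l)}\Delta y_l\ge0$, so (7) gives
$$0\le-\Delta p_{(k)}\le\Delta y_k\le\Delta w_k,\qquad\text{hence}\qquad \tfrac12\Delta z_k\le\Delta w_k\le\Delta z_k. \tag{8}$$
So for almost every $z$, $w_k$ avoids the null set on which $s_k$ is not differentiable. Rademacher's theorem, the chain rule and (7) now give (6).

Put $Q=-\sum_k\theta_kv_kP_{(k)}$. By (6) and Cauchy–Schwarz,
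$$|P|^2+M\le Q\le\sqrt{AM}.$$
This gives $M\le A$. Maximizing $\sqrt{AM}-M$ and $\sqrt{AM}-2M/3$ over $M$ gives the rest of (a). Part (b) follows from
$$|Y|^2\le\sum_k\theta_k(v_k+P_{(k)})^2=A-2Q+M.$$
For (c), the plants of firm $j$ lie at distinct nodes, so $\Gamma\le\min(|P|^2,M)$. The first two claims follow from (a) and (b). Finally $Q\le\sqrt{A\Gamma}\le A/2$ and $v\cdot Y=A-Q$. ∎

For a direction $v$ with derivatives $(Y,P)$, and a second direction $u$, define
$$G_j(v)=\sum_{k\in\mathcal K_j}\big(y_kP_{(k)}+(y_k-x_k)Y_k\big),\qquad \eta(u)=\sum_ku_k\eta_k.$$

**Lemma 3.3.** *The functions $\pi_j$ and $\mathbb Ep_i$ are twice continuously differentiable. Under (NA),*
$$\partial_v\pi_j=\mathbb E\,G_j(v),\qquad \partial_u\partial_v\pi_j=\mathbb E\Big[\eta(u)G_j(v)-\sum_{k\in\mathcal K_j}u_kY_k\Big]. \tag{9}$$
*The same formulas hold for the contribution of each scenario.*

*Proof.* Under (NA) the forward terms in (4) cancel. The remaining profit is $H_j(z)-\sum_{k\in\mathcal K_j}x_ky_k(z)$, where
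$$H_j=\sum_{k\in\mathcal K_j}\big(\varphi_k(w_k)+\tfrac12y_k^2\big),\qquad \varphi_k(w)=\max_y\{wy-\zeta_k(y)-\tfrac12y^2\}.$$
Since $\varphi_k'=s_k$, the function $H_j$ is Lipschitz and
$$\partial_vH_j=\sum_{k\in\mathcal K_j}y_k(v_k+P_{(k)}+Y_k).$$
This gives the first formula.

Let $g$ be the joint density of the shocks. It has an integrable gradient. For bounded measurable $W$, the function $\mathbb E\,W(x-e)=\int W(z)g(x-z)\,dz$ is therefore continuously differentiable, with derivative $\mathbb E[\eta(u)W]$ along $u$. Applying this to $G_j(v)$, and also differentiating its explicit dependence on $x$, gives the second formula.

The same argument applies to $\mathbb Ep_i$, and hence to $\pi_j$ under (FC). Because $b^\omega\le\bar b$, these derivatives are locally bounded uniformly in $\omega$, so we may average over $\omega$. ∎

### 3.2 The existence threshold

**Theorem 3.4 (Existence).** *Assume (NA) and (A2). Suppose that each firm $j$ either owns one plant $k$ and satisfies*
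$$L_k\bar b_{(k)}K_k\le1,$$
*or owns several and satisfies $D_j\sum_{k\in\mathcal K_j}L_k\bar b_{(k)}^{1/2}\le2/5$. Then each $\pi_j$ is concave in $x^j$, and an equilibrium exists.*

*Proof.* It suffices to prove concavity for fixed $\omega$. Let $k\in\mathcal K_j$, and let $(Y,P)$ be the derivatives along the unit vector $\mathbf 1_k$. By (8), $P_{(k)}=-hY_k$ for some $h\in[0,1]$, and $0\le Y_k\le\theta_k$. Hence
$$G_j(\mathbf 1_k)=\big((1-h)y_k-x_k\big)Y_k+\sum_{l\in\mathcal K_j\setminus\{k\}}\big(y_l+\theta_l(y_l-x_l)\big)P_{(l)}. \tag{10}$$
The first term has absolute value at most $K_kY_k$. For a single-plant firm, (9) therefore gives
$$\partial_k^2\pi_j\le(L_kK_k-1)\,\mathbb EY_k\le0.$$

For a multi-plant firm, (6) gives
$$\sum_{l\in\mathcal K_j\setminus\{k\}}(1+\theta_l)P_{(l)}^2\le-P_{(k)}Y_k-P_{(k)}^2\le\tfrac14Y_k^2.$$
The coefficient of $P_{(l)}$ in (10) is at most $(1+\theta_l)K_l$ in absolute value. Two applications of Cauchy–Schwarz yield
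$$|G_j(\mathbf 1_k)|\le\Big(K_k+\sqrt{(D_j^2-K_k^2)/2}\Big)Y_k\le\sqrt{3/2}\,D_j\theta_k.$$

Put $C_{kl}=\mathbb E[\eta_lG_j(\mathbf 1_k)]$ for $k,l\in\mathcal K_j$, and $\bar\theta_k=\mathbb E\theta_k$. Then $|C_{kl}|\le\sqrt{3/2}\,D_jL_l\bar\theta_k$. By (9), $C_{kl}=\partial_l\partial_k\pi_j+\mathbb E\,\partial_ky_l$. This is symmetric in $k$ and $l$, because $y$ is a gradient. The geometric mean of the two resulting bounds gives
$$|C_{kl}|\le\sqrt{3/2}\,D_j\,(L_k\bar\theta_kL_l\bar\theta_l)^{1/2}.$$
For $v$ supported on $\mathcal K_j$, Cauchy–Schwarz and Lemma 3.2(c) now give
$$\partial_v^2\pi_j\le\Big(\sqrt{3/2}\,D_j\sum_{k\in\mathcal K_j}L_k-\tfrac12\Big)\sum_k\bar\theta_kv_k^2\le0.\qquad∎$$

**Theorem 3.5 (Sharpness).** *Fix $\Lambda>1$. Under (NA), it is NP-hard to decide whether an equilibrium exists, even for markets with all of the following properties:*

- *there are two nodes, one line, and finitely many scenarios with rational data;*
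- *each firm has one plant at node 1, with $b_1=K_k=1$ and $X_j=[0,1]$;*
- *marginal costs are constant on each output range, whose lower end may be positive;*
- *charges have the form (3), and shocks are Laplace with rate $L\le\Lambda$.*

*In particular, some of these markets have no equilibrium.*

*Proof.* Fix a rational $L\in(1,\Lambda]$ and let $g(e)=\frac L2\exp(-L|e|)$. Choose rationals $h,m\in(0,1)$ with $(1-h)m>1/L$. Set $a_1=a_2=4$ and $b_2=h/(1-h)$. We identify each firm with its plant. An unavailable plant has capacity zero and earns nothing in that scenario.

*Step 1: a firm with two best positions.* In the *solo scenario* of firm $j$, only its plant is available. It has range $[m,1]$ and marginal cost $8+e_j$. The line has capacity $1$, so the price is $4-hy_j$.

An interior output $y$ occurs when $e_j=x_j-4-(1+h)y$, which is negative. By (9), (10) and a change of variables, the marginal profit in this scenario is
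$$\psi(x_j)=\int_m^1\big((1-h)y-x_j\big)\,g\big(x_j-4-(1+h)y\big)\,dy=c_0(\phi-x_j)\exp(Lx_j),$$
where $c_0>0$ and $1/L<\phi<1$.

The function $\psi$ increases up to $\phi-1/L$, then decreases, and vanishes at $\phi$. So its running average $x^{-1}\int_0^x\psi$ has a unique maximizer $x^+\in(\phi-1/L,\phi)$, with value $\kappa^*>0$. The function
$$U(x)=\int_0^x\psi-\kappa^*x$$
has maximum $0$ on $[0,1]$, attained exactly at $0$ and $x^+$. Moreover $U'(0)<0$ and $U''(x^+)<0$.

*Step 2: interactions of any sign.* Fix a rational $m'\in(x^+,1)$. In a *pair scenario* the line is down and only plants $j$ and $k$ are available, each with range $[m',1]$. Their marginal costs before shocks are $4+4\varepsilon_j$ and $4+4\varepsilon_k$, where $\varepsilon_j,\varepsilon_k\in\{\pm1\}$.

Plant $j$ is interior when its shock equals $\hat e_j=x_j-4\varepsilon_j-2y_j-y_k$. This number has sign $-\varepsilon_j$, so $g'(\hat e_j)=\varepsilon_jLg(\hat e_j)$. The same holds for $k$.

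Regard $y_k$ as the best response to $y_j$ given $e_k$, and let $\chi$ indicate that it is interior. Then $\partial y_k/\partial x_k=-\partial y_k/\partial y_j=\chi/2$. As in Step 1,
$$\partial_j\pi_j=\int_{m'}^1\mathbb E_{e_k}\big[(\tfrac12\chi y_j-x_j)\,g(\hat e_j)\big]\,dy_j.$$
For any function $W(y_k)$ we have $\mathbb E_{e_k}[\tfrac12\chi W]=\int_{m'}^1Wg(\hat e_k)\,dy_k$. Apply this to the first term before differentiating in $x_k$, and to the second term after. The result is
$$\partial_k\partial_j\pi_j=L\int_{m'}^1\!\int_{m'}^1(\varepsilon_ky_j+\varepsilon_jx_j)\,g(\hat e_j)g(\hat e_k)\,dy_j\,dy_k. \tag{11}$$
Since $m'>x^+$, this has sign $\varepsilon_k$ on $[0,x^+]^2$.

Let $I_j$ be the integral of (11) over that square, and define $I_k$ in the same way. The four choices of signs place $(I_j,I_k)$ in the four open quadrants. These four vectors lie in no closed half-plane through the origin. Hence nonnegative combinations of them give both $(1,0)$ and $(-1,0)$.

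*Step 3: a binary game.* Each player chooses a bit $\beta_j$. The gain from choosing $1$ rather than $0$ is $\beta_k-\frac12$ for a *copy* of $k$, and $\frac12-\beta_k-\beta_l$ for a *NOR* of $k$ and $l$.

Given a NOR circuit, represent each input by two players who copy each other, and each gate by a NOR player. Add a player who is the NOR of the circuit's output and a copy of himself. Insert copies so that no player is read more than twice. The added player and his copy can both be at best responses exactly when the output is $1$. So the game has a pure equilibrium exactly when the circuit is satisfiable.

*Step 4: embedding.* Create one firm per player, and give each solo scenario weight $1$. For each term $\pm\beta_k$ in the gain of $j$, add pair scenarios that realize $(I_j,I_k)=(\pm1,0)$, with their weights multiplied by a small $\delta>0$. Charge firm $j$ the amount $(\kappa^*+\delta\kappa_j')x_j$. Up to a constant, its payoff is
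$$U(x_j)+\delta V_j(x).$$
Choose $\kappa_j'$ so that $V_j(x^+,x^{-j})-V_j(0,x^{-j})$ equals the binary gain whenever $x^{-j}=x^+\beta^{-j}$. Up to relabelling, the $V_j$ belong to a finite list of $C^2$ functions that does not depend on the circuit.

Choose disjoint closed intervals $J_0$ and $J_1$ that are neighbourhoods of $0$ and $x^+$ in $[0,1]$. Take them so small that $U'<0$ on $J_0$, $U''<0$ on $J_1$, and each $V_j$ varies by at most $1/10$ on every product of these intervals. For a sufficiently small $\delta$, independent of the circuit, three properties hold:

1. Every best response lies in $J_0\cup J_1$.
2. The payoff has a unique maximizer in each interval, continuous in $x^{-j}$.
3. If $x_k\in J_{\beta_k}$ for all $k\ne j$, then the maximum over $J_1$ minus the maximum over $J_0$ is within $\delta/5$ of $\delta$ times the binary gain.

Binary gains have absolute value at least $1/2$. By properties 1 and 3, a market equilibrium gives a binary equilibrium. Conversely, let $\beta$ be a binary equilibrium. The three properties make the best-response map a continuous self-map of $\prod_jJ_{\beta_j}$, and Brouwer's theorem gives a market equilibrium.

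The argument survives sufficiently small $C^2$ perturbations. We may therefore replace the finitely many distinct weights and charge rates by rationals that depend only on $\Lambda$.

Finally, scale all weights and charges so that the weights sum to $1/2$. Add a scenario of probability $1/2$ in which no plant is available. Then $\mathrm{CVaR}_{1/2}((x_j-\mathrm{cap}_j^\omega)^+)=x_j$, so the charges have the form (3). The construction takes polynomial time. ∎

### 3.3 Monotonicity and uniqueness

Write $\mathbf A(v)=\mathbb E\sum_k\theta_kv_k^2$. This is the curvature available under (NA), and it is tiny for plants that are rarely marginal. We first show that the scores of such plants can be replaced by correspondingly small variables. This step uses quadratic costs, as in the computations of [10].

**Assumption 3.6. (A3)** For each plant, $\mathrm{low}_k^\omega=0$ and $\zeta_k^\omega(y)=c_k^\omega y+\frac12d_k^\omega y^2$ with $0\le d_k^\omega\le\bar d_k$. The conditional mean of $\mathrm{cap}_k^\omega$, given all other data of the scenario, is at least $\underline K_k>0$.

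Under (A2) and (A3), define
$$\lambda_k=\frac{L_kD_{j(k)}^2}{\underline K_k}\Big(1+2L_k(\bar b_{(k)}+\bar d_k)K_k\Big). \tag{12}$$

**Lemma 3.7.** *Assume (A2) and (A3), and fix $x$. There are bounded random variables $\tilde\eta_k$ with the following properties.*

*(a) For every bounded function $W$ of $(\omega,y,\theta,\nabla y,\nabla p)$ and all $k\ne l$,*
$$\mathbb E[\tilde\eta_kW]=\mathbb E[\eta_kW],\qquad \mathbb E[\tilde\eta_k\tilde\eta_lW]=\mathbb E[\eta_k\eta_lW].$$

*(b) For every direction $v$, $\;D_{j(k)}^2\,\mathbb E[v_k^2\tilde\eta_k^2]\le2\lambda_k\,\mathbb E[\theta_kv_k^2]$.*

*Proof.* Fix $\omega$ and $z_{-k}$, and drop the index $k$ from the data. By (8), there are unique values $\alpha\le\beta$ of $z_k$ at which $w_k=c$ and $w_k=c+(1+d)\,\mathrm{cap}$. They satisfy $\beta-\alpha\ge(1+d)\,\mathrm{cap}$. The plant is idle below $\alpha$, is at capacity above $\beta$, and has $\theta_k=1/(1+d)$ in between.

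Let $\tilde\eta_k=\eta_k$ on $[\alpha,\beta]$. On each of the two remaining half-lines, let $\tilde\eta_k$ be the conditional mean of $\eta_k$ over that half-line.

(a) Call a function *$k$-flat* if it is constant in $z_k$ on each half-line. Replacing $\eta_k$ by $\tilde\eta_k$ does not change its integral against a bounded $k$-flat function.

Near a point of either half-line, the equilibrium is that of the market with $y_k$ frozen, which does not involve $z_k$. So $y$, $p$, $\theta$, $\nabla y$ and $\nabla p$ are $k$-flat. For $l\ne k$, $\eta_l$ is $k$-flat as well.

So is $\tilde\eta_l$. Indeed $w_l=z_l+p_{(l)}$ determines whether $z_l$ lies in a half-line. If it does, the endpoint of that half-line is $c_l-p_{(l)}$ or $c_l+(1+d_l)\mathrm{cap}_l-p_{(l)}$. Thus $\tilde\eta_l$ is a function of $(\omega,z_l,p_{(l)})$. Replacing the scores one at a time proves (a).

(b) Let $f$ be the density of $z_k$, so that $\eta_k=-f'/f$. Put $I=\int_\alpha^\beta f$. On the two half-lines, $\eta_kf$ integrates to $-f(\alpha)$ and $f(\beta)$. Since $|\tilde\eta_k|\le L$ and $f(\beta)\le f(\alpha)+LI$,
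$$\int\tilde\eta_k^2f\le Lf(\alpha)+Lf(\beta)+L^2I\le2Lf(\alpha)+2L^2I.$$
The bounds $f(\alpha+t)\ge f(\alpha)\exp(-Lt)$ and $1-\exp(-t)\ge t/(1+t)$, for $t\ge0$, give
$$\int\theta_kf=\frac I{1+d}\ge\frac{f(\alpha)\,\mathrm{cap}}{1+L(1+d)K}.$$
The threshold $\alpha$ does not depend on the plant's own capacity. Let $\mathbb E'$ average over $z_k$ and this capacity, given everything else. Using $\underline K\le K$, we obtain
$$\mathbb E'\tilde\eta_k^2\le\frac{2L}{\underline K}\big(1+2L(1+d)K\big)\,\mathbb E'\theta_k.$$
In the original units, $L/\underline K$ is unchanged and $L(1+d)K$ becomes $L(b+d)K$. Multiply by $D_{j(k)}^2v_k^2$ and average. ∎

We now come to the main estimate. Let $u$ and $v$ be directions, and let $(Y,P)$ be the derivatives along $v$. Let $u^j$ be the part of $u$ supported on $\mathcal K_j$, with derivatives $(Y^j,P^j)$. For $t=y$ or $t=y-x$, define
$$B(u,v)=\mathbb E\Big[u\cdot Y-\sum_j\eta(u^j)\sum_{k\in\mathcal K_j}\big(t_kP_{(k)}+(y_k-x_k)Y_k\big)\Big]. \tag{13}$$
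Under (NA), Lemma 3.3 gives $u^{\mathsf T}\nabla F\,v=B(u,v)$ with $t=y$.

**Proposition 3.8.** *Let $x\in X$. Take $\xi=\eta$ or, under (A2) and (A3), $\xi=\tilde\eta$. Put $S(u)^2=\sum_kD_{j(k)}^2\,\mathbb E[u_k^2\xi_k^2]$. For either choice of $t$,*
$$B(v,v)\ge\tfrac38\mathbf A(v)-S(v)\sqrt{\tfrac32\mathbf A(v)},$$
$$|B(u,v)|\le\Big(2\sqrt{\mathbf A(u)}+\sqrt{\tfrac32}\,S(u)\Big)\sqrt{\mathbf A(v)}.$$

*Proof.* Write $\xi^j=\sum_{k\in\mathcal K_j}u_k\xi_k$ and $\|W\|=(\mathbb E|W|^2)^{1/2}$. By Lemma 3.7(a), we may replace $\eta(u^j)$ by $\xi^j$ in (13). The scores $\eta_k$ are independent with mean zero given $\omega$, so the same lemma gives
$$\sum_jD_j^2\|\xi^j\|^2=S(u)^2.$$

*Step 1: a cancellation.* For $k\in\mathcal K_j$ put $Z_k=\xi^jt_k-Y_k^j$. By (6),
$$\xi^jt_k=Z_k+\theta_k\big(u_k+P^j_{(k)}\big),\qquad u\cdot Y=\sum_k\theta_ku_k\big(v_k+P_{(k)}\big).$$
On substitution in (13), the terms $\theta_ku_kP_{(k)}$ cancel:
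$$B(u,v)=\mathbb E\Big[\sum_k\theta_ku_kv_k-\sum_k\theta_kP_{(k)}P^{j(k)}_{(k)}-P\cdot\bar Z-\sum_k\xi^{j(k)}(y_k-x_k)Y_k\Big].$$

*Step 2: the nodal sums $\bar Z$.* A termwise bound on $\bar Z$ would grow with the number of firms at a node. We avoid this by integrating by parts.

Fix $\omega$ and write $\partial^j=\partial_{u^j}$. For $j\ne j'$ and bounded Lipschitz functions $W_1,W_2$ of $z$,
$$\mathbb E\big[(\eta(u^j)W_1-\partial^jW_1)(\eta(u^{j'})W_2-\partial^{j'}W_2)\big]=\mathbb E\big[\partial^{j'}W_1\,\partial^jW_2\big]. \tag{14}$$
To see this, first suppose the functions are smooth with bounded derivatives. The score $\eta(u^{j'})$ does not depend on the coordinates of firm $j$. Integrating by parts in those coordinates turns the left side into
$$\mathbb E\big[W_1\big(\eta(u^{j'})\partial^jW_2-\partial^{j'}\partial^jW_2\big)\big].$$
Integrating by parts in the coordinates of firm $j'$ gives the right side. The general case follows by mollification and dominated convergence.

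Distinct plants $k,l$ at one node have different owners. By (14), together with Lemma 3.7(a) if $\xi=\tilde\eta$,
$$\mathbb E[Z_kZ_l]=\mathbb E\big[Y_k^{j(l)}Y_l^{j(k)}\big]\le\tfrac12\mathbb E\big[(Y_k^{j(l)})^2+(Y_l^{j(k)})^2\big].$$
Summing over such pairs and adding the diagonal terms gives
$$\|\bar Z\|^2\le\mathbb E\sum_k\sum_j\big(Y_k^j-\mathbf 1_{\{j=j(k)\}}\xi^jt_k\big)^2.$$
Put $\Gamma=\sum_k\theta_k(P_{(k)}^{j(k)})^2$ and $N^2=\mathbf A(u)-3\,\mathbb E\Gamma$. Lemma 3.2(c), applied to each $u^j$, gives $\sum_j\|Y^j\|^2\le N^2$. Since $|t_k|\le K_k$, Minkowski's inequality yields
$$\|\bar Z\|\le N+S(u).$$

*Step 3: collecting terms.* By Steps 1 and 2 and Cauchy–Schwarz,
$$\Big|B(u,v)-\mathbb E\sum_k\theta_ku_kv_k\Big|\le\sqrt{\mathbb EM\;\mathbb E\Gamma}+\|P\|N+(\|P\|+\|Y\|)\,S(u).$$
Lemma 3.2(b) gives $\|P\|+\|Y\|\le\sqrt{3\mathbf A(v)/2}$. When $u=v$, the first two terms on the right sum to at most
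$$\tfrac13\mathbb EM+\tfrac34\mathbb E\Gamma+\|P\|^2+\tfrac14N^2=\mathbb E\big[|P|^2+\tfrac13M\big]+\tfrac14\mathbf A(v)\le\tfrac58\mathbf A(v),$$
by Lemma 3.2(a). This proves the first inequality. For general $u$, each of those two terms is at most $\frac12\sqrt{\mathbf A(u)\mathbf A(v)}$, by Lemma 3.2(a) and (c). This proves the second. ∎

Put $\gamma=\max_kD_{j(k)}\bar b_{(k)}^{1/2}/\sigma_k$. For single-plant firms this is the largest value of $\bar b_{(k)}K_k/\sigma_k$.

**Theorem 3.9 (Uniqueness).** *There is exactly one equilibrium in each of the following cases.*

*(a) (NA), (A2) and (A3) hold, and $\lambda_k\le1/32$ for every plant. In this case $F$ is strictly monotone on $X$.*

*(b) (NA) holds and, for some $\mu>\gamma^2$, each function $R_j(x^j)-\frac\mu2\sum_{k\in\mathcal K_j}\mathbb E[b^\omega_{(k)}]\,x_k^2$ is convex.*

*(c) (FC) holds, $\mathbb Eb_i^\omega\le4b_i^0$ at every node, and $\gamma\le1/10$. In this case $F$ is strongly monotone on $X$.*

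*Proof.* It suffices to show that $v^{\mathsf T}\nabla F\,v>0$ on $X$ for all $v\ne0$. Each payoff is then concave in the firm's own positions, so an equilibrium exists. With $R=\sum_jR_j$, every equilibrium $x$ satisfies
$$F(x)\cdot(x'-x)+R(x')-R(x)\ge0\quad\text{for all }x'\in X. \tag{15}$$
Adding (15) for two distinct equilibria would contradict strict monotonicity.

(a) Take $\xi=\tilde\eta$. By Lemma 3.7(b), $S(v)^2\le\mathbf A(v)/16$. Proposition 3.8 gives
$$v^{\mathsf T}\nabla F\,v\ge\Big(\tfrac38-\tfrac14\sqrt{\tfrac32}\Big)\mathbf A(v)\ge\tfrac1{15}\mathbf A(v).$$
This is positive, because the densities are positive and each $\underline K_k>0$.

For the other two cases take $\xi=\eta$. Let $V^2=\mathbb E|v|^2$, which equals $\sum_k\mathbb E[b^\omega_{(k)}]v_k^2$ in the original units. Then $S(v)\le\gamma V$.

(b) Minimizing the first bound of Proposition 3.8 over $\mathbf A(v)$ gives
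$$v^{\mathsf T}\nabla F\,v\ge-S(v)^2\ge-\gamma^2V^2.$$
Move the quadratic term from $R_j$ into $\pi_j$. This leaves the game unchanged and adds $\mu V^2$ to the quadratic form.

(c) Relative to (NA), firm $j$ receives the extra amount $\sum_{k\in\mathcal K_j}(p^0_{(k)}-\mathbb Ep_{(k)})x_k$. Differentiate it as in Lemma 3.3. The resulting score terms change $t=y$ into $t=y-x$, and with $u=v$ we obtain
$$v^{\mathsf T}\nabla F\,v=\sum_ib_i^0\bar v_i^2+\sum_kb^0_{(k)}v_k^2+\mathbb E\Big[\bar v\cdot P+\sum_kv_kP^{j(k)}_{(k)}\Big]+B(v,v).$$
The first two sums are in the original units. By the slope condition, they total at least $\frac14\mathbb E|\bar v|^2+\frac14V^2$. Lemma 3.2(a) gives
$$\tfrac14|\bar v|^2+\bar v\cdot P\ge-|P|^2\ge-\tfrac14A,\qquad \Big|\sum_kv_kP^{j(k)}_{(k)}\Big|\le\tfrac12|v|\sqrt A.$$
For fixed $\omega$, Lemma 3.2(c) and integration by parts give
$$\mathbb E\theta_k\le2\,\mathbb E\,\partial_ky_k=2\,\mathbb E\big[\eta_k(y_k-K_k/2)\big]\le K_k\,\mathbb E|\eta_k|\le\gamma.$$
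So $\mathbf A(v)\le\gamma V^2$. The term $\frac38\mathbf A(v)$ in Proposition 3.8 absorbs $-\frac14\mathbf A(v)$, and we conclude that
$$v^{\mathsf T}\nabla F\,v\ge\Big(\tfrac14-\tfrac12\gamma^{1/2}-\sqrt{\tfrac32}\,\gamma^{3/2}\Big)V^2\ge\tfrac1{20}V^2.\qquad∎$$

For single-plant firms with linear costs and full availability, the condition in (a) holds when $L_k\bar b_{(k)}K_k\le1/34$.

## 4. A scalable stochastic approximation scheme

Theorem 3.9 supplies the monotonicity that methods for hierarchical games, such as those of [6], take as a hypothesis. Its constants also give a complexity bound that does not grow with the market. We use regularized stochastic approximation, in the spirit of [11].

Assume the hypotheses of Theorem 3.9(a), and choose units at each node so that $\bar b_i=1$. Put $D^2=\sum_jD_j^2$. Then $\mathbf A(v)\le|v|^2$, every $x\in X$ has $|x|\le D$, and $X$ has diameter at most $D$. Define the total regret
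$$\mathrm{Reg}(x)=\sum_j\Big(\max_{\tilde x^j\in X_j}\big[\pi_j(\tilde x^j,x^{-j})-R_j(\tilde x^j)\big]-\big[\pi_j(x)-R_j(x^j)\big]\Big).$$

**Algorithm 1.** Choose $T\ge1$ and $x_0\in X$, and set $\mu=T^{-1/4}$. For $n=0,\dots,T-1$:

1. Draw a fresh sample $(\omega,e)$. Solve the convex program (2) at $x_n$ and compute the derivative of its solution, which exists almost surely.
2. Define $\hat F_n$ by $v\cdot\hat F_n=-\sum_jG_j(v^j)$ for all $v$.
3. Let each firm compute
$$x_{n+1}^j=\arg\min_{x^j\in X_j}\Big\{\hat F_n^j\cdot x^j+R_j(x^j)+\tfrac\mu2|x^j|^2+\tfrac{\mu n}2|x^j-x_n^j|^2\Big\}.$$

**Theorem 4.1 (Convergence).** *Assume the hypotheses of Theorem 3.9(a), and let each $R_j$ be $\ell D_j$-Lipschitz. Then*
$$\mathbb E\,\mathrm{Reg}(x_T)\le(11+3\ell)\,T^{-1/4}\sum_jD_j^2.$$
*As $T\to\infty$, the output $x_T$ converges in mean square to the unique equilibrium.*

*Proof.* By Lemma 3.3, $\hat F_n$ is an unbiased estimate of $F(x_n)$. By Lemma 3.2(b), $|G_j(v^j)|\le\sqrt{3/2}\,D_j|v^j|$. So $|\hat F_n|^2$ and $|F|^2$ are at most $3D^2/2$. By Proposition 3.8 and the bound $S(u)^2\le\mathbf A(u)/16$, the map $F$ is $3$-Lipschitz on $X$.

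Let $x_\mu$ be the unique equilibrium when $\frac\mu2|x^j|^2$ is added to each charge, and put $\Delta_n=x_n-x_\mu$. Add its condition (15) to the optimality condition of step 3. This gives
$$(n+1)|\Delta_{n+1}|\le\big|n\Delta_n-\mu^{-1}(\hat F_n-F(x_\mu))\big|.$$
Square and take expectations. The cross term is nonpositive by monotonicity, so
$$(n+1)^2\,\mathbb E|\Delta_{n+1}|^2\le n^2\,\mathbb E|\Delta_n|^2+6D^2/\mu^2.$$
Hence $\mathbb E|\Delta_T|^2\le6D^2/(\mu^2T)=6D^2T^{-1/2}$.

By concavity,
$$\mathrm{Reg}(x)\le\max_{x'\in X}\big[F(x)\cdot(x-x')+R(x)-R(x')\big].$$
At $x_\mu$, the right side is at most $\max_{x'\in X}\mu\,x_\mu\cdot(x'-x_\mu)\le\mu D^2/4$. As a function of $x$, it is $(3+\sqrt{3/2}+\ell)D$-Lipschitz. Combining these facts gives the regret bound.

Finally, every limit point of $x_\mu$ as $\mu\to0$ satisfies (15), and so equals the unique equilibrium. ∎

Thus $O((1+\ell)^4\epsilon^{-4})$ sampled spot markets bring the expected regret below $\epsilon\sum_jD_j^2$. The size of the market affects only the cost of one iteration.

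## 5. Insights for market design and operation

### 5.1 How much is sold forward

Consider a single-plant firm under (NA). In the original units, (9) and (10) give
$$\frac{\partial\pi_j}{\partial x_k}=\mathbb E\Big[b^\omega_{(k)}\big((1-h)y_k-x_k\big)\frac{\partial y_k}{\partial x_k}\Big].$$
Here $1-h$ is the share of an extra unit of output that is absorbed by rivals and the network rather than by local consumers.

Without charges, an interior position is therefore a weighted average of $(1-h)y_k$. Only states in which the plant is marginal receive weight. In the unconstrained duopoly $h=1/2$, and we recover the rule of [1] that half of output is sold forward.

### 5.2 Risk charges

Theorems 3.4 and 3.9(a) and (c) allow every continuous convex charge. The CVaR mechanism of [10] can thus be imposed on fully rational firms without endangering these guarantees.

A charge can also create uniqueness. By Theorem 3.9(b), for single-plant firms with Gaussian shocks, curvature above $b(bK/\sigma)^2$ suffices, where $bK/\sigma$ is the largest such ratio in the market.

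### 5.3 When the conditions hold

Fix the firms' portfolios, technologies and shock distributions. Each numerical noise condition in Theorems 3.4 and 3.9(a) and (c) then holds once the nodal demand curves are flat enough. This remains true however many such firms enter and however congested the network is.

The conditions are restrictive when markups are large relative to cost uncertainty. The experiments in [10] use slopes near $1$, capacities in the hundreds and cost shocks of order $1$, and lie far outside them. Theorem 3.5 shows that no unconditional existence theorem is available in that regime.

## 6. Summary

In the nodal Cournot model with affine demand and no sign constraint on consumption, sufficiently dispersed independent cost shocks make the fully rational two-settlement game well posed on every convex network. For single-plant firms with arbitrage-free prices and log-Lipschitz shocks, existence holds up to $LbK=1$. Beyond that value it is NP-hard to decide, when minimum output levels and CVaR charges are allowed. Under the stronger conditions of Theorem 3.9 the equilibrium is unique. In case (a), with Lipschitz charges, it can be approximated with a number of samples independent of the market's size.

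Three questions remain open: the best constants for uniqueness, the case in which the constraint $q_i\ge0$ binds, and ramping constraints that couple a plant's outputs across periods.
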